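# Structured prediction with dependent label noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In structured prediction many labels are predicted at once, typically by maximizing a sum of unary and pairwise potentials. Under the Hamming loss, the risk of a predictor depends on the label noise only through the marginal of each label. However, standard algorithms fit pairwise potentials to pairs of labels, and so depend on how the errors are coupled. We ask whether the marginals suffice for efficient learning. Suppose that each label of a large-margin predictor is flipped with a known probability, with arbitrary dependence between the flips. For trees with categorical pairwise features, and for attractive models on any graph, we give a proper polynomial-time algorithm. For a tree with one additional variable, we show that no polynomial-time algorithm improves on random guessing by a constant factor. This holds at every constant flip probability, assuming subexponential hardness of learning parities with noise. Thus the boundary lies between treewidth one and two, whereas independent flips are tractable at every bounded treewidth.

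## 1 Introduction

Factor graphs are a standard tool for tagging sentences and segmenting images. The annotations used to train them contain errors, and these errors are seldom independent: an annotator who misreads a phrase mislabels several words together. The Hamming loss is blind to such dependence, because it treats one label at a time.

With clean labels, the structured perceptron (Collins, 2002) and max-margin methods (Taskar et al., 2003) learn efficiently when inference is tractable. Sample complexity has been studied by Daniely and Shalev-Shwartz (2014) and Cortes et al. (2016). With noisy labels, Bello et al. (2019) proved a minimax lower bound for the excess Hamming risk. Their distributions flip two adjacent labels, each with probability $(1-\gamma)/2$, and the flips are dependent. In $\pm1$ notation, each label has correlation $\gamma$ with its Bayes value, while their product has correlation $-\gamma$ with its Bayes value. The statistic used to fit the pairwise potential therefore points the wrong way. This suggests our question: *on which factor graphs can one learn efficiently when only the marginals of the noise are controlled?*

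For a single label, halfspaces are efficiently learnable under random flips (Blum et al., 1998), and up to the noise bound under Massart noise (Diakonikolas et al., 2019). For several labels, the usual approach inverts a known noise channel (Natarajan et al., 2013; Patrini et al., 2017), but our channel may be unknown or singular. Methods that fit single-label marginals (Kakade et al., 2002; Domke, 2013) or partial annotations (Lou and Hamprecht, 2012) optimize nonconvex objectives.

The closest negative result is due to Diakonikolas et al. (2025), who prove statistical query lower bounds for multiclass linear classification with random noise. They need one row of the noise matrix to be a convex combination of the others. This never happens in our model, where the rows have distinct vertices of a cube as their means.

Our answer has two parts. Theorem 1 gives a polynomial-time algorithm for trees and for attractive models. On trees, its rate is minimax optimal in the worst case over $\gamma$. Theorem 2 shows that adding one variable to a tree makes even weak learning hard. Theorem 3 then shows that the assumptions of Theorem 1 on the flip probabilities and on the pairwise features cannot be dropped.

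## 2 Preliminaries

We follow the setting of Bello et al. (2019), writing the output space as $\mathcal Y=\{\pm1\}^l$.

**The Hamming loss.** Let $L_H(y,y')=\frac12\|y-y'\|_1$. The risk of a predictor $f$ is
$$R_P(f)=\mathbb E\,L_H(f(x),y)=\tfrac12\big(l-\mathbb E\langle f(x),y\rangle\big).$$

**Factor graphs and scoring functions.** Let $G=(V,E)$ be a graph on $l$ variables. The factor set $\Phi$ has one factor per vertex and one per edge. An input $x$ gives each factor a vector in the unit ball of $\mathbb R^k$, and
$$f_w(x,y)=\sum_{u\in V}\langle w_u,x_u\rangle y_u+\sum_{uv\in E}\langle w_{uv},x_{uv}\rangle y_uy_v .$$
Except in Theorem 3(b), the pairwise features are *categorical*: each $x_{uv}$ is a standard basis vector. This covers constant couplings and couplings looked up from an observed word. The class $\mathcal F(G)$ consists of the predictors $f_w(x)=\arg\max_y f_w(x,y)$, with ties broken lexicographically.

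**Learning.** The learner knows $G,k,B,\gamma$ and receives $m$ independent samples from a distribution in the following family.

**Definition 1.** For $\gamma\in(0,1]$, we write $P\in\mathcal P_{\gamma,B}(G)$ if some $w^*$ with $\|w^*\|_2\le B$ has a predictor $f^*$ that almost surely satisfies
$$f_{w^*}(x,f^*(x))-f_{w^*}(x,y')\ge L_H(f^*(x),y')\quad\text{for all }y'\in\mathcal Y,\tag{1}$$
$$\mathbb E[y\mid x]=\gamma f^*(x).\tag{2}$$

Condition (1) is the margin condition of Taskar et al. (2003). Condition (2) says that each label is flipped with probability $(1-\gamma)/2$. The joint law of the flips is otherwise arbitrary and may depend on $x$. By (2), $f^*$ is the Bayes-Hamming predictor, and
$$R_P(f)-R_P(f^*)=\gamma\,\mathbb E\,L_H(f(x),f^*(x)).\tag{3}$$

The next proposition records two standard baselines. Dependence is no statistical obstacle, and independent flips are no computational obstacle.

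**Proposition 1.** *Let $G$ be any graph and $P\in\mathcal P_{\gamma,B}(G)$.*

*(i) Empirical risk minimization has expected excess risk $O\big(l\sqrt{k|\Phi|(l+\log m)/m}\big)$.*

*(ii) If the flips are independent given $x$, then a perceptron with one inference call per sample has expected excess risk $O\big(\gamma^{-1}B\sqrt{|\Phi|/m}\big)$.*

(Omitted proofs are in Appendix A.)

### 2.1 Computational framework

Random guessing has risk $l/2$, and $f^*$ has risk $(1-\gamma)l/2$. Our lower bounds exclude closing any constant fraction of this gap. In computational statements, all numbers are rational.

**Definition 2.** An *efficient weak learner* runs in time $\mathrm{poly}(l,k,B,1/\gamma)$ and outputs a circuit $\hat f$, not necessarily in $\mathcal F(G)$, such that $\mathbb E R_P(\hat f)\le(\frac12-\epsilon\gamma)l$ for some constant $\epsilon>0$.

In *learning parities with noise* (LPN), a secret $s\in\mathbb F_2^N$ is drawn uniformly. A sample is $(a,\langle a,s\rangle+\nu)$, with $a$ uniform and $\nu\sim\mathrm{Ber}(\mu)$. The task is to tell a stream of such samples from a stream of uniform ones, with success probability $2/3$.

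**Assumption 1.** For every constant $\mu\in(0,\frac12)$, LPN cannot be solved in time $2^{O(\sqrt N)}$.

This level of hardness is used, for instance, by Yu and Zhang (2016). The algorithm of Blum et al. (2003) takes time $2^{O(N/\log N)}$.

### 2.2 Noisy parities in structured prediction

**Lemma 1.** *Let the distributions $P_s$ share the parameters $G,k,B,\gamma$. Suppose that a simulator*

- *turns LPN samples into a sample of $P_s$, for all but an $o(1)$ fraction of secrets $s$, and*
- *turns uniform samples into a pair with $y$ independent of $x$ and $\|\mathbb Ey\|_1=o(\gamma l)$.*

*Then an efficient weak learner for the $P_s$ solves LPN with $\mathrm{poly}(l,k,B,1/\gamma)$ time and simulator calls.*

By padding, take $N=d^2$. View $s$ as a polynomial of degree less than $d$ over $\mathbb F_{2^d}\cong\mathbb F_2^d$, and fix distinct points $e_j\in\mathbb F_{2^d}$. A tuple $\alpha$ of $O(d)$ *symbols* $\alpha_j\in\mathbb F_2^d$ defines the *hidden bits*
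$$z_j=\langle\alpha_j,s(e_j)\rangle=\langle A_j\alpha_j,s\rangle,$$
where $A_j\in\mathbb F_2^{N\times d}$ is known. Any function of $z_j$ is a table indexed by $\alpha_j$, so it can serve as a categorical coupling with $k=2^d$.

Call a binary matrix with $K$ rows *rich* if the vectors that occur at least $d$ times among its columns span $\mathbb F_2^K$.

**Lemma 2.** *If $C$ is rich, then $K$ LPN samples can be efficiently turned into a pair $(\alpha,\,Cz+\nu)$, with $\alpha$ uniform and $\nu\sim\mathrm{Ber}(\mu)^K$ independent of $\alpha$. The same procedure turns uniform samples into a uniform pair.*

## 3 Polynomial-time upper bound for trees

**Theorem 1.** *Suppose that $G$ is a forest, or that $G$ is arbitrary and the pairwise weights of $w^*$ are known to be nonnegative. There is a polynomial-time algorithm that, for every $P\in\mathcal P_{\gamma,B}(G)$, returns $\hat f\in\mathcal F(G)$ with*
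$$\mathbb E\big[R_P(\hat f)-R_P(f^*)\big]\le 9B\sqrt{|\Phi|/m}.$$

*Proof.* We use the concave relaxation known as the roof dual (Hammer et al., 1984). Perceptrons with relaxed inference were analyzed by Kulesza and Pereira (2007), but their update evaluates the pairwise features at the observed labels. We instead linearize the relaxation at the learner's own solution. The update is then linear in $y$, like the residual update of Kalai and Sastry (2009), so only the marginals of the noise affect its mean.

**Construction of the relaxation.** Let $\Theta$ be the cone of parameters $\theta$ with blocks $\theta_u\in\mathbb R^k$ and $\theta^+_{uv},\theta^-_{uv}\in\mathbb R^k_{\ge0}$. In the nonnegative case we also impose $\theta^-=0$. For $p\in[-1,1]^V$, define
$$F_\theta(x,p)=\sum_u\langle\theta_u,x_u\rangle p_u+\sum_{uv\in E}\sum_{\sigma=\pm1}\langle\theta^\sigma_{uv},x_{uv}\rangle\big(1-|p_u-\sigma p_v|\big).$$
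This is linear in $\theta$ and concave in $p$. On $\mathcal Y$ it equals $f_w(x,\cdot)$, where $w_u=\theta_u$ and $w_{uv}=\theta^+_{uv}-\theta^-_{uv}$. Write $f_\theta$ for the corresponding predictor. It is computable by dynamic programming on a forest, and by minimum cuts when $\theta^-=0$.

Let $\theta^*$ be obtained from $w^*$ by splitting the pairwise weights into positive and negative parts, so that $\|\theta^*\|_2\le B$. Fix $x$ and put $y^*=f^*(x)$. We claim that the margin extends to the cube:
$$F_{\theta^*}(x,y^*)-F_{\theta^*}(x,p)\ge\tfrac12\|y^*-p\|_1\quad\text{for all }p\in[-1,1]^V.\tag{4}$$

Put $J_{uv}=\langle w^*_{uv},x_{uv}\rangle$. Since $x_{uv}$ is categorical, edge $uv$ contributes $|J_{uv}|(1-|p_u-\operatorname{sign}(J_{uv})p_v|)$ to $F_{\theta^*}$. Under either hypothesis of the theorem there are signs $\tau_u$ with $\tau_u\tau_vJ_{uv}\ge0$ on all edges.

Now round as in Lovász (1983): draw $U$ uniformly from $[-1,1]$ and set $Y_u=\tau_u\operatorname{sign}(\tau_up_u-U)$. Then
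$$\mathbb EY=p,\qquad \tau_u\tau_v\,\mathbb E[Y_uY_v]=1-|\tau_up_u-\tau_vp_v|.$$
Hence $F_{\theta^*}(x,p)=\mathbb Ef_{w^*}(x,Y)$ and $\mathbb EL_H(y^*,Y)=\frac12\|y^*-p\|_1$. Averaging (1) proves (4).

**Relating the relaxation to the predictor.** Fix $\theta\in\Theta$, and write $F=F_\theta(x,\cdot)$ and $\hat y=f_\theta(x)$. The relaxation need not be tight at $\theta$. Nevertheless, $F$ has a maximizer over the cube with
$$p_u\in\{0,\hat y_u\}\quad\text{for all }u.\tag{5}$$
This is a form of the persistency of the roof dual, and we include a proof.

For $r$ in the cube and $t\in(0,1)$, let $r^t_u=\operatorname{sign}(r_u)\mathbb 1[|r_u|>t]$. The map $r_u\mapsto r_u^t$ is odd and nondecreasing, and its integral over $t$ is $r_u$. Therefore $F(r)=\int_0^1F(r^t)\,dt$. In particular, if $r$ is a maximizer then so is $\operatorname{sign}(r)$, and we may take a maximizer $r\in\{-1,0,1\}^V$.

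Negating a coordinate preserves the form of $F$, so assume $\hat y=\mathbf 1$. Put $p=\max(r,0)$. Let $y'_u=-1$ if $r_u=-1$, and $y'_u=1$ otherwise. Then $2p+y'=2r+\mathbf 1$, and
$$2|p_u-\sigma p_v|+|y'_u-\sigma y'_v|\le2|r_u-\sigma r_v|+|1-\sigma|.$$
Indeed, this is an identity unless one endpoint, say $v$, has $r_v=-1$. In that case consider $r_u=1,0,-1$ in turn. For $\sigma=1$, both sides equal $4,2,0$. For $\sigma=-1$, the left side equals $2,0,2$ and the right side equals $2,4,6$.

It follows that $2F(p)+F(y')\ge2F(r)+F(\hat y)$. Since $F(\hat y)\ge F(y')$, the point $p$ is a maximizer, which proves (5). It can be found by maximizing $F$ over the box $0\le p_u\hat y_u\le1$, a linear program, and taking signs. By (5),
$$L_H(\hat y,y^*)\le\|y^*-p\|_1.\tag{6}$$

**Linearizing at the solution.** Consider numbers $\xi^\sigma_{uv}\in[-1,1]$ with $\xi^\sigma_{uv}(p_u-\sigma p_v)=|p_u-\sigma p_v|$. Define a linear map $D$ from $\mathbb R^V$ to the parameter space by
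$$(Dq)_u=q_ux_u,\qquad (Dq)^\sigma_{uv}=-\xi^\sigma_{uv}(q_u-\sigma q_v)x_{uv}.$$
For every such $\xi$, every $\theta'\in\Theta$ and every $q$ in the cube,
$$F_{\theta'}(x,q)-F_{\theta'}(x,p)\le\langle\theta',D(q-p)\rangle.\tag{7}$$
As $\xi$ varies, $D^\top\theta$ ranges over all supergradients of $F$ at $p$. Since $p$ maximizes $F$ over the cube, some $\xi$ satisfies
$$\langle\theta,D(q-p)\rangle\le0\quad\text{for all }q\in[-1,1]^V.\tag{8}$$
Condition (8) only constrains the sign of each coordinate of $D^\top\theta$, so this $\xi$ is found by a second linear program.

Set $g=D(y-\gamma p)$. Both $p$ and $D$ depend only on $\theta$ and $x$. Using (2), then (7) and (8), and then (4) and (6), we obtain
$$\begin{aligned}\mathbb E[\langle\theta^*-\theta,g\rangle\mid x]&=\gamma\langle\theta^*-\theta,D(y^*-p)\rangle\\&\ge\gamma\big(F_{\theta^*}(x,y^*)-F_{\theta^*}(x,p)\big)\ \ge\ \tfrac\gamma2L_H(f_\theta(x),y^*).\end{aligned}\tag{9}$$
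Moreover $\|Dq\|_2^2\le4|\Phi|\,\|q\|_\infty^2$, so $\|g\|_2^2\le16|\Phi|$.

**Applying the regret bound.** Start at $\theta_1=0$. On the $t$-th sample, compute $g_t$ as above and let $\theta_{t+1}$ be the projection of $\theta_t+\lambda g_t$ onto $\Theta$. Expanding $\|\theta_{t+1}-\theta^*\|_2^2$ and summing (Zinkevich, 2003) gives
$$\sum_{t=1}^m\langle\theta^*-\theta_t,g_t\rangle\le\frac{B^2}{2\lambda}+\frac\lambda2\sum_{t=1}^m\|g_t\|_2^2.\tag{10}$$
Choose $\lambda$ within a factor $3/2$ of $B/(4\sqrt{m|\Phi|})$. The right side is then at most $\frac92B\sqrt{m|\Phi|}$. Output $f_{\theta_t}$ for a uniformly random $t\le m$. By (3) and (9), its expected excess risk is at most $9B\sqrt{|\Phi|/m}$.

To keep the bit lengths polynomial, replace each $\xi^\sigma_{uv}$ in the update by an independent random sign with that mean. This changes neither (9) nor the bound on $\|g\|_2$. ∎

On a forest $|\Phi|<2l$, and no bound that is uniform in $\gamma$ can be better by more than a constant factor.

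**Proposition 2.** *Let $r\le\min(k,m)$ be a positive integer, $B=\frac12\sqrt{lr}$ and $\gamma=\frac12\sqrt{r/m}$. For every $G$, the minimax excess risk over $\mathcal P_{\gamma,B}(G)$ is at least $\frac17B\sqrt{l/m}$.*

Theorem 1 also covers partial annotation. Suppose that each example reveals one correct label, at a uniformly random position. Filling in the other labels by coin flips gives (2) with $\gamma=1/l$. Hence one label per example suffices for polynomial-time learning.

## 4 Computational lower bound for treewidth two

**Theorem 2.** *Fix any $\gamma\in(0,1)$. Under Assumption 1, there is no efficient weak learner for $\mathcal P_{\gamma,B}(G)$ on the graphs $G$ that become a tree when one vertex is deleted. This holds even if the law of $x$ is known and $y$ is produced from $f^*(x)$ by a known channel.*

*Proof.* We build a predictor in which every label is masked by a long parity, in the spirit of private circuits (Ishai et al., 2003). We then build a channel that has the exact marginals (2) but reveals only noisy long parities.

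We use the following device. Let $Q_1,\dots,Q_r$ be integer-valued scores, with $r\le4$ and $|Q_j|\le11l$ for $j\ge2$. Their *combination* $l\sum_j(100l)^{r-j}Q_j$ maximizes them in lexicographic order. If the maximizer is unique, it wins by at least $l$, so (1) holds.

**Construction of the predictor.** Let $\kappa$ be a constant chosen below, and $n=2^{\kappa+1}d$. The input is determined by $2n$ uniform symbols. Split the hidden bits as $z=(z^1,z^2)$ with $z^i\in\mathbb F_2^n$. For $\omega\in\mathbb F_2^n$, put
$$\chi(\omega)=(-1)^{\sum_j\omega_j},\qquad\pi_i=\chi(z^i),\qquad\delta_{i\omega}=\mathbb 1[z^i=\omega].$$
The variables are $o,o_1,o_2,c$, together with $b(i,\omega)$ and $t(i,\omega,j)$ for $i\in\{1,2\}$, $\omega\in\mathbb F_2^n$ and $j\le n$. Write $\Sigma=y_o+y_{o_1}+y_{o_2}$. The score $f_{w^*}$ is the combination of
$$\begin{aligned}
Q_1&=\sum_{i,\omega,j}y_o\,y_{t(i,\omega,j)},&
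Q_2&=\sum_{i,\omega}y_{b(i,\omega)}\Big(2\sum_j\mathbb 1[z^i_j\ne\omega_j]\,y_{t(i,\omega,j)}-y_o\Big),\\
Q_3&=-\sum_{i,\omega}\chi(\omega)\,y_{o_i}y_{b(i,\omega)},&
Q_4&=2y_c(\Sigma-1)+\Sigma.
\end{aligned}$$
Each coupling depends on at most one hidden bit, so it is categorical. Deleting $o$ leaves a tree, whose successive levels are $c$, the $o_i$, the $b(i,\omega)$ and the $t(i,\omega,j)$. The parameters $l,k,B$ are all $2^{O(d)}$.

Maximizing $Q_1$ forces $y_{t(i,\omega,j)}=y_o$. Then $Q_2$ forces $y_{b(i,\omega)}=y_o(1-2\delta_{i\omega})$. Then $Q_3=2\sum_iy_{o_i}y_o\pi_i$, which forces $y_{o_i}=y_o\pi_i$. None of these three maximal values depends on $y_o$.

The two choices of $y_o$ give opposite values of $\Sigma$. For $\Sigma=3,-3,-1,1$, the maximum of $Q_4$ over $y_c$ is $7,5,3,1$, respectively. So $\Sigma\in\{3,-1\}$, which means $y_oy_{o_1}y_{o_2}=1$, and $y_c=(\Sigma-1)/2$. The unique maximizer is therefore
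$$\begin{gathered}y^*_o=y^*_{t(i,\omega,j)}=\pi_1\pi_2,\qquad y^*_{o_1}=\pi_2,\qquad y^*_{o_2}=\pi_1,\\
y^*_{b(i,\omega)}=\pi_1\pi_2(1-2\delta_{i\omega}),\qquad y^*_c=\tfrac12(\pi_1\pi_2+\pi_1+\pi_2-1).\end{gathered}\tag{11}$$

**Estimating all labels from a few parities.** Let $H_1,H_2$ be independent uniform $\kappa\times n$ binary matrices. Let $C_i$ be $H_i$ with an all-ones row added, and let $C=\operatorname{diag}(C_1,C_2)$, which has $K=2\kappa+2$ rows. Put $\beta=Cz+\nu$, where $\nu\sim\mathrm{Ber}(\mu)^K$ and $\mu=\kappa^{-2}$.

In block $i$ of $\beta$, let $\beta_i$ be the bit from the all-ones row and $\beta'_i$ the remaining bits. Define
$$\hat\pi_i=\frac{(-1)^{\beta_i}}{1-2\mu},\qquad\hat\delta_{i\omega}=\frac{\mathbb 1[H_i\omega=\beta'_i]-2^{-\kappa}}{(1-\mu)^\kappa-2^{-\kappa}}.$$
The second expression is a hashed frequency estimator, as in Wang et al. (2017). The event $H_i\omega=\beta_i'$ has probability $(1-\mu)^\kappa$ if $\omega=z^i$, and $2^{-\kappa}$ otherwise. So, given $z$, the three estimators $\hat\pi_1,\hat\pi_2,\hat\delta_{i\omega}$ are unbiased and independent.

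Substituting them into (11) gives functions $g_u(C,\beta)$ with $\mathbb E[g_u\mid z]=y^*_u$. Their largest absolute value $\Gamma$ depends only on $\kappa$ and tends to $1$ as $\kappa\to\infty$. Fix $\kappa$ so that $\gamma\Gamma<1$.

The matrix $C$ is rich whenever each vector of $\mathbb F_2^\kappa$ occurs at least $d$ times as a column of each $H_i$. Each such count has mean $2d$. By a Chernoff bound,
$$\zeta:=\mathbb P[C\text{ is not rich}]\le2^{\kappa+1}e^{-d/4}.$$

**Construction of the channel.** Discarding the matrices that are not rich would violate (2). Instead we use them more often, and reveal only one parity when we do. Expand
$$g_u(C,\beta)=\sum_{T\in\mathbb F_2^K}\hat g_u(C,T)(-1)^{\langle T,\beta\rangle},$$
and let $Z=1+(2^K-1)\zeta$. The channel acts as follows.

1. Draw $C$, with its original probability multiplied by $1/Z$ if it is rich and by $2^K/Z$ otherwise. Draw $\beta=Cz+\nu$.
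2. If $C$ is rich, set $\tilde g_u=g_u(C,\beta)$ for all $u$. Otherwise draw one uniform $T$, and set $\tilde g_u=\hat g_u(C,T)(-1)^{\langle T,\beta\rangle}$ for all $u$.
3. Output independent signs $y_u$ with means $\gamma Z\tilde g_u$.

Step 3 is valid for large $d$, because $|\tilde g_u|\le\Gamma$ and $Z\to1$. Averaging over $T$ gives $2^{-K}g_u$, which cancels the factor $2^K$ in step 1. Thus $\mathbb E[\tilde g_u\mid x]=y^*_u/Z$, and (2) holds exactly. The channel depends only on $z$, which can be read off from $y^*$ by (11).

**Reduction from LPN.** Every nonconstant monomial in (11) contains, for some $i$, the factor $\pi_i$ and no factor $\delta_{i\omega}$. So if $T\neq0$ and $\hat g_u(C,T)\ne0$, then in one of the two blocks $T$ selects exactly the all-ones row. In that case $T^\top C$ has at least $n\ge d$ ones, and is a rich one-row matrix.

The simulator draws $C$ and, if needed, $T$. There are three cases.

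- If $C$ is rich, Lemma 2 supplies $(\alpha,\beta)$.
- If $C$ is not rich, $T\ne0$ and some $\hat g_u(C,T)\ne0$, apply Lemma 2 to $T^\top C$ and add $|T|-1$ fresh noise bits. This supplies $(\alpha,\langle T,\beta\rangle)$.
- Otherwise $\tilde g$ does not depend on $\beta$, and $\alpha$ is drawn uniformly.

The simulator then performs step 3. It runs in time $2^{O(d)}$.

On uniform samples, $y$ is independent of $x$. Also $\mathbb Ey_u=0$ for $u\ne c$, because $\hat g_u(C,0)=0$ for such $u$. Thus $\|\mathbb Ey\|_1\le1$. By Lemma 1, an efficient weak learner would solve LPN in time $2^{O(d)}=2^{O(\sqrt N)}$. ∎

## 5 Role of the remaining assumptions

Theorem 1 uses exact flip probabilities and categorical couplings. Parts (a) and (b) below show that neither assumption can be removed, even on a star. Part (c) trades the constant $\gamma$ of Theorem 2 for a simpler graph and a weaker hardness assumption.

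**Theorem 3.** *There is no efficient weak learner in any of the following settings.*

*(a) Under Assumption 1: $G$ is a star, $\gamma\in(0,1)$ is any constant, and (2) is relaxed to $f^*(x)_u\,\mathbb E[y_u\mid x]\in[\gamma,\gamma+l^{-c_\gamma}]$ for all $u$, with a suitable constant $c_\gamma>0$.*

*(b) Under Assumption 1: $G$ is a star, $\gamma\ge l^{-2}$, and the pairwise features are arbitrary vectors in the unit ball.*

*(c) If LPN with $\mu=1/4$ has no polynomial-time algorithm: $G$ is a path with two extra edges, $k=2$ and $\gamma=1/(4l)$.*

## 6 Discussion

We asked whether the marginals of the noise, which determine the Hamming risk, are also enough for efficient learning. They are on trees and for attractive models. Under Assumption 1, they are not at treewidth two.

On the graphs of Theorem 2, Proposition 1 gives a polynomial-time learner when each label is flipped independently with probability 49%. Dependent flips with probability 1% rule out even weak learning, although polynomially many samples still suffice. Theorem 3(a) adds that the Massart-type condition used by Bello et al. (2019), which only bounds each flip probability, does not permit efficient weak learning on stars. For a single halfspace it does.

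Several cases remain open. We do not know whether a single cycle is tractable, or whether Theorem 3(b) holds for constant $\gamma$. It would also be interesting to make the dependence on $B$ in Theorem 1 logarithmic, at a cost polynomial in $k$.

## Appendix A: Detailed Proofs

### A.1 Proof of Proposition 1

(i) The predictions on $m$ inputs are determined by the signs of at most $m4^l$ linear forms in $k|\Phi|$ variables. The logarithm of the number of behaviors is therefore $O(k|\Phi|(l+\log m))$. Since the loss lies in $[0,l]$, symmetrization and the finite class lemma give the bound.

(ii) Write $f_w(x,y)=\langle w,\Psi(x,y)\rangle$. Divide the unary blocks of $\Psi(x,y)$ by $\gamma$ and the pairwise blocks by $\gamma^2$. By independence, the result $\tilde\Psi$ is unbiased for $\Psi(x,f^*(x))$. The vector $g=\tilde\Psi-\Psi(x,f_w(x))$ has norm at most $2\sqrt{|\Phi|}/\gamma^2$. By (1),
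$$\mathbb E[\langle w^*-w,g\rangle\mid x]\ge L_H(f_w(x),f^*(x)).$$
Now apply (10) and (3). ∎

### A.2 Proof of Lemma 1

Run the learner on simulated samples. If it fails to return a predictor within its time bound, use a constant one. On a fresh simulated sample, compute $\langle\hat f(x),y\rangle/l\in[-1,1]$. Its mean is at least $2\epsilon\gamma$ in the LPN case, and at most $\|\mathbb Ey\|_1/l=o(\gamma)$ in the uniform case. Averaging $O((\epsilon\gamma)^{-2})$ independent repetitions distinguishes the two. ∎

### A.3 Proof of Lemma 2

We have $Cz=\Lambda_C(\alpha)s$, where
$$\Lambda_C(\alpha)=\sum_jC_{\cdot j}(A_j\alpha_j)^\top$$
is linear in $\alpha$. By polynomial interpolation, the column spaces of any $d$ of the $A_j$ span $\mathbb F_2^N$. So the image of $\Lambda_C$ contains $ba^\top$ for every $a\in\mathbb F_2^N$ and every column $b$ that occurs at least $d$ times. Richness then makes $\Lambda_C$ onto $\mathbb F_2^{K\times N}$.

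Stack the $K$ samples as $(A,\beta)$, draw $\alpha$ uniformly from $\Lambda_C^{-1}(A)$, and output $(\alpha,\beta)$. Since $A$ is uniform, so is $\alpha$. ∎

### A.4 Proof of Proposition 2

Draw $j$ uniformly from $\{1,\dots,r\}$ and give every factor the $j$-th basis vector. Let the first $r$ entries of each $w^*_u$ be $\pm\frac12$, let all other weights vanish, and flip the labels independently. These $2^{lr}$ distributions lie in $\mathcal P_{\gamma,B}(G)$.

Changing one sign changes the law of the $m$ samples by a Kullback–Leibler divergence of
$$\frac mr\,\gamma\log\frac{1+\gamma}{1-\gamma}\le\frac{4m\gamma^2}r=1.$$
By Pinsker's inequality and Assouad's lemma, every learner gets an expected fraction of at least $(1-2^{-1/2})/2>1/7$ of the signs wrong, for some distribution in the family. By (3), its excess risk is at least $\gamma l/7=\frac17B\sqrt{l/m}$. ∎

### A.5 Proof of Theorem 3

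**Part (a).** Keep only the first block from the proof of Theorem 2, and drop the index $i$. The star has center $o$, leaves $b(\omega)$, and $4^n$ further leaves $t$. Combine the scores
$$Q_1=\sum_\omega\Big(2\sum_j\mathbb 1[z_j\ne\omega_j]-1\Big)y_{b(\omega)},\qquad Q_2=-y_o\sum_\omega\chi(\omega)y_{b(\omega)},\qquad Q_3=\sum_ty_oy_t.$$
The couplings are constant. The unary coefficients are linear in the concatenated one-hot encodings of the symbols, which we scale by $1/n$. The unique maximizer is $y^*_{b(\omega)}=1-2\delta_\omega$ and $y^*_o=y^*_t=\pi$.

Define $g_u,\Gamma,\kappa,\zeta$ as before. Draw $C$ conditioned on being rich, and output signs with means $(\gamma+2\zeta)g_u$. For large $d$ these means lie in $[-1,1]$, so the conditioning changes their expectations by at most $2\zeta$. Hence
$$y^*_u\,\mathbb E[y_u\mid x]\in[\gamma,\gamma+4\zeta],\qquad 4\zeta\le l^{-c_\gamma}.$$
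Lemma 2 simulates this distribution. On uniform samples, $y$ is independent of $x$ and $\|\mathbb Ey\|_1\le2^n=o(l)$. Lemma 1 applies.

**Part (b).** A *block* now consists of $n=2d+1$ symbols with hidden bits $z$. All blocks use the same points $e_j$. For all but an $o(1)$ fraction of secrets, every $s(e_j)$ is nonzero, so a uniform block has uniform $z$. Densities below are relative to the uniform law.

Write $\chi_T(z)=(-1)^{\langle T,z\rangle}$ and $\|\psi\|_A=\sum_T|\hat\psi(T)|$. Call $\psi$ *heavy* if $\hat\psi(T)=0$ whenever $|T|\le d$.

*A sampler.* Let $\psi$ be heavy with $\|\psi\|_A\le\frac12$, and let $a_0\in\mathbb F_2^N$ be known. From LPN with $\mu=1/4$, we can draw a block with density
$$1+(-1)^{\langle a_0,s\rangle}\psi(z).\tag{12}$$
The shift by $a_0$ follows Applebaum et al. (2009). Choose $T$ with probability $2|\hat\psi(T)|$ and take a sample $(a,\beta)$. Draw $\alpha$ uniformly subject to $\sum_jT_jA_j\alpha_j=a+a_0$, and accept if $(-1)^\beta=\operatorname{sign}\hat\psi(T)$. If no $T$ was chosen, accept a uniform block with probability $\frac12$.

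The proposed block is uniform, and it is accepted with probability equal to half of (12). So repeating until acceptance gives density (12). On uniform samples, the output is a uniform block.

*A planted bias.* Let $h(z)=1$ if $|z|\le d$, and $h(z)=-1$ otherwise. Identify vectors with their supports, and put
$$\rho(z)=\sum_{S\supseteq z,\ |S|\le d}(-1)^{|S\setminus z|}2^{-|S|}.$$
Then $\rho$ is supported on $\{h=1\}$, and $\sum_z|\rho(z)|\le2^n$. By Möbius inversion, $\sum_z\rho(z)q(z)=\mathbb Eq$ for every real polynomial $q$ of degree at most $d$ on $\{0,1\}^n$.

Let $\delta=4^{-n-1}$ and $\varphi(z)=\delta2^{n-1}\big(\rho(z)-\rho(z+\mathbf 1)\big)$. For such $q$ we get $\mathbb E[\varphi q]=0$ and $\mathbb E[\varphi hq]=\delta\,\mathbb Eq$. Thus $\varphi$ and $\varphi h-\delta$ are heavy. Their Fourier coefficients are at most $\delta2^n$ in absolute value, so both have $\|\cdot\|_A\le\frac14$.

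*The distribution.* The star has center $o$ and $2^d\delta^{-2}+1$ leaves. Draw a uniform sign $\sigma$, and give each leaf $i$ an independent block with density $1+\sigma\varphi(z^i)$. Combine the scores
$$Q_1=\sum_iy_oy_i\sum_j(-1)^{z^i_j},\qquad Q_2=\sum_iy_i.$$
The couplings are linear in the scaled one-hot encodings of the blocks. The unique maximizer is $y^*_o=\operatorname{sign}\sum_ih(z^i)$ and $y^*_i=y^*_oh(z^i)$.

The channel picks a uniform vertex $u$ and gives $y_u$ mean $\gamma'y^*_u$, where $\gamma'=2^{-n-2}$. All other labels are coin flips. Then (2) holds with $\gamma=\gamma'/l\ge l^{-2}$.

*The simulation.* Since $\mathbb E[\sigma h(z^i)\mid\sigma]=\delta$, Hoeffding's inequality gives $y^*_o=\sigma$ except with probability $\exp(-2^{d-1})$. This is negligible over $2^{O(d)}$ samples, so the simulator may use $\sigma$ in place of $y^*_o$. If $u=o$, it draws $\sigma$ and applies (12).

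If $u=i$, put $\Pi_\sigma=\prod_{i'\ne i}(1+\sigma\varphi(z^{i'}))$, and evaluate $\varphi,h,\chi_T$ at $z^i$ below. For $b=\pm1$, expand $\varphi+b\gamma'h=\sum_Tc_T\chi_T$. Since $\|h\|_A\le2^n$, we have $\bar c:=\sum_T|c_T|\le\frac12$. Twice the joint density of the blocks and the event $y_i=b$ is
$$\mathbb E_\sigma\big[(1+\sigma\varphi)(1+b\gamma'\sigma h)\Pi_\sigma\big]=\sum_T|c_T|\,\Pi_{\operatorname{sign}(c_T)\chi_T}+(1-\bar c+b\gamma'\varphi h)\frac{\Pi_++\Pi_-}2 .$$
This is a mixture with known weights, and each component can be sampled.

- For a term of the sum, draw block $i$ uniformly. Then $\chi_T(z^i)=(-1)^{\langle a_0,s\rangle}$ for a known $a_0$, and (12) gives the other blocks.
- In the last term, $1-\bar c+b\gamma'\varphi h=W(1+\psi)$ with $W=1-\bar c+b\gamma'\delta\ge\frac14$. Here $\psi$ is heavy and $\|\psi\|_A\le\gamma'$. So (12) gives block $i$ and, using a fresh uniform sign, the other blocks.

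On uniform samples, all blocks are uniform in every component. Hence $y$ is independent of $x$, and $\|\mathbb Ey\|_1\le\gamma\delta l$. Lemma 1 applies.

**Part (c).** Draw $\alpha^1,\alpha^2\in\mathbb F_2^N$ uniformly, and put $\pi_i=(-1)^{\langle\alpha^i,s\rangle}$. Join $o$ to each $o_i$ by a path of $N$ edges, whose $j$-th edge has coupling $(-1)^{\alpha^i_js_j}$. Combine the sum of these pairwise terms with the score $Q_4$ from Theorem 2. The graph is the path $o_1,\dots,o,\dots,o_2,c$ with the extra edges $co$ and $co_1$.

As before, $y^*_o=\pi_1\pi_2$. So the $j$-th vertex after $o$ on path $i$ has label
$$\pi_{3-i}\,(-1)^{\sum_{j'>j}\alpha^i_{j'}s_{j'}}.$$
Thus for each $u\ne c$ we have $y^*_u=(-1)^{\langle\Lambda_u\alpha,s\rangle}$, where $\Lambda_u$ is a known linear map onto $\mathbb F_2^N$. As in Lemma 2, one LPN sample gives a uniform $\alpha$ and a sign with mean $y^*_u/2$.

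The channel picks a uniform $u$ and fills the other labels with coin flips.

- If $u\ne c$, it outputs that sign or a coin flip, with equal probability.
- If $u=c$, it chooses uniformly among the signs for $o,o_1,o_2$ and an independent sign with mean $-\frac12$.

In both cases $y_u$ has mean $y^*_u/4$, so (2) holds with $\gamma=1/(4l)$. On uniform samples, $y$ is independent of $x$ and $\|\mathbb Ey\|_1\le\gamma$. All parameters are polynomial in $N$, and Lemma 1 completes the proof. ∎
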